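# On the decay rate of the Karhunen-Loève truncation error for quantities of interest

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how truncating the Karhunen-Loève (KL) expansion of a uniformly elliptic diffusion coefficient $\kappa\in L^2(\Omega,H^s(D))$ affects linear functionals of the solution, without assuming that the KL variables are independent. The domain $D\subset\mathbb R^d$ and the source term are smooth. The $M$-term truncation error of $\kappa$ is $\mathcal O(M^{-s/d})$. We give conditions under which the error of a functional is bounded by a multiple of the first omitted singular value, and hence is $\mathcal O(M^{-s/d-1/2})$. For smooth functionals this holds in $L^1(\Omega)$ if $s>d/2+2$, whatever the contrast, or if $s>d/2$ and $\kappa$ is uniformly Hölder continuous in space. Here the truncated coefficient is clipped to keep it elliptic. For every bounded functional on $H^1_0(D)$ it holds in $L^2(\Omega)$, for large $M$, if the KL variables are uniformly bounded and $s>(1+\sqrt5)d/4$. In each case the exponent is sharp, even for the expected value. Thus the doubling of the order known for independent variables fails in general when $s>d/2$.

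**Keywords:** Karhunen-Loève expansion, singular values, weak error, dependent random variables, PDEs with random coefficient

## 1 Introduction

The singular value decomposition, or Karhunen-Loève (KL) expansion, is the standard way of reducing a random field to finitely many variables. These variables are uncorrelated, but for a non-Gaussian field they are in general dependent. When the field is the coefficient of a PDE, the desired output is often a functional of the solution, or its expected value. The error in such a quantity of interest then determines how many terms must be kept.

Let $\kappa\in L^2(\Omega,H^s(D))$ have the singular values $\sqrt{\lambda_n}$ and the $M$-term truncation $\kappa_M$. Griebel and Li [10] obtained the sharp estimates

$$\sqrt{\lambda_{M+1}}\lesssim M^{-s/d-1/2},\qquad \|\kappa-\kappa_M\|_{L^2(\Omega\times D)}=\Big(\sum_{n>M}\lambda_n\Big)^{1/2}\lesssim M^{-s/d}. \tag{1.1}$$

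They applied the second one to the diffusion equation with coefficient $\kappa$, in a setting which allows dependent KL variables. We ask which rate holds for quantities of interest in that setting. Is it the rate of the tail, the rate of the square of the tail, or something else?

We begin with what is known. The energy norm estimate in [10, Theorem 4.2] has the order $M^{-2s/(dp_1)}$, where $p_1>2$ is restricted by Meyers' exponent. If the gradient of the solution is bounded, the usual perturbation estimate [3] gives the mean square order $M^{-s/d}$. The lognormal analysis in [11] also passes through the tail.

Better rates are known for expected values when the variables are independent. Charrier [4] and Charrier and Debussche [5] showed for lognormal coefficients that the weak order is twice the strong order. Let $\phi_n$ be the KL eigenfunctions and suppose that $(\sqrt{\lambda_n}\|\phi_n\|_{L^\infty})_n\in\ell^p$ with $p<1$. Gantner [8] and Guth and Kaarnioja [12] proved the order $M^{-2/p+1}$ for the expected value. The corresponding order in $L^2(\Omega)$, for the solution and for functionals of it, is $M^{-1/p+1/2}$ [13]. These results do not require orthogonal spatial functions. They do require a product measure, which makes the first order term in the expected error vanish. Table 1 translates them into the scale (1.1) in the favourable case of uniformly bounded eigenfunctions.

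**Table 1:** Truncation errors for the solution of the diffusion equation. The results of this article assume a smooth domain and source term, and $\varepsilon>0$ is arbitrary.

| reference | KL variables | condition | quantity | rate |
|---|---|---|---|---|
| [10] | bounded | $\kappa_M$ elliptic | energy norm | $M^{-2s/(dp_1)}$ |
| [13] | independent | $s>d/2$, bounded $\phi_n$ | functionals in $L^2(\Omega)$ | $M^{-s/d+\varepsilon}$ |
| [8, 12] | independent | $s>d/2$, bounded $\phi_n$ | expected value | $M^{-2s/d+\varepsilon}$ |
| Theorem 4.1(a) | arbitrary | $s>d/2+2$ | smooth functionals in $L^1(\Omega)$ | $M^{-s/d-1/2}$, sharp |
| Theorem 4.1(b) | arbitrary | $\kappa$ uniformly Hölder, $s\ne d/2$ | smooth functionals in $L^1(\Omega)$ | $M^{-\min\{2s/d,\,s/d+1/2\}}$, sharp |
| Theorem 4.2 | bounded | $s>(1+\sqrt5)d/4$ | all bounded functionals in $L^2(\Omega)$ | $M^{-s/d-1/2}$, sharp |

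Our answer is that, once $s$ is large enough, quantities of interest follow the *first* estimate in (1.1). Under the conditions in Table 1, and with $s>d/2$, their error is at most $C\sqrt{\lambda_{M+1}}$, whatever the actual decay of the eigenvalues. The gain of half an order comes from orthogonality in space and needs no cancellation in the expectation. To our knowledge, the resulting general bounds in $L^1(\Omega)$ and $L^2(\Omega)$ are new even for independent variables.

Taking expectations gains nothing further in the worst case (Theorem 4.3). In particular, for $s>d/2$ the weak order is in general less than twice the strong order. For uniformly Hölder coefficients and smooth functionals, a fixed spatial basis does attain the order $M^{-2s/d}$ (Corollary 4.1). It can therefore be better than the KL basis by a power of $M$.

Several ingredients are borrowed. Lemma 3.1 is the rearrangement argument of [7, 10], run in the opposite direction, and it starts from an identity familiar in proper orthogonal decomposition [17]. Dual solutions were used in [14] to estimate pathwise errors of observables for rough random coefficients. Lemma 4.2 uses nonlinear interpolation as in [19], and Lemma 4.3 refines the interpolation argument for uniform convergence in [16]. Lemma 4.4 combines the covering argument of [6], see also [15], with a weighted $\ell^2$ estimate of the kind introduced in [1]. For Gaussian inputs, it was observed in [22] that subspaces adapted to the output can outperform the KL subspace.

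Section 2 fixes the notation. In Section 3 we determine the decay rate of the KL truncation error in negative Sobolev norms. Section 4 contains the upper and lower bounds for the PDE, and Section 5 lists the questions that remain.

## 2 Preliminaries

Let $(\Omega,\Sigma,\mathcal P)$ be a probability space with expectation $\mathbb E$, and let $D\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary. We write $(\cdot,\cdot)$ for the inner product of $L^2(D)$, $\|\cdot\|_r$ for the norm of $H^r(D)$, $r\ge0$, and $\|\cdot\|_\infty$ for that of $L^\infty(D)$. For $t>0$ and $r\in\mathbb R$ we set

$$\|v\|_{-t}=\sup\{(v,w): w\in H^t(D),\ \|w\|_t\le1\},\qquad \|v\|_{\Omega,r}=(\mathbb E\|v\|_r^2)^{1/2}.$$

Constants hidden in $\lesssim$ never depend on $M$ or on $y\in\Omega$.

**Assumption 2.1** (Regularity)**.** *There is some $s>0$ with $\kappa\in L^2(\Omega,H^s(D))$.*

Let $\bar\kappa=0$, as in [10], or $\bar\kappa=\mathbb E\kappa$. All results hold for both choices. The KL expansion is

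$$\kappa(y,x)=\bar\kappa(x)+\sum_{n\ge1}\sqrt{\lambda_n}\,\psi_n(y)\phi_n(x),$$

where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the systems $\{\psi_n\}$ and $\{\phi_n\}$ are orthonormal in $L^2(\Omega)$ and $L^2(D)$. For $M\ge1$, let $\kappa_M$ consist of $\bar\kappa$ and the first $M$ terms, and put $e_M=\kappa-\kappa_M$. Since $\sqrt{\lambda_n}\phi_n=\mathbb E[\psi_n(\kappa-\bar\kappa)]$, the expansion is orthogonal in $L^2(\Omega,H^s(D))$. Hence

$$\|e_M\|_{\Omega,s}^2\le\sum_{n\ge1}\lambda_n\|\phi_n\|_s^2\le\|\kappa\|_{\Omega,s}^2. \tag{2.1}$$

We use the following standard facts. Statements on $\mathbb R^d$ are transferred to $D$ by Stein's extension operator [18], which is bounded on $H^r$, on $L^\infty$ and on $C^\gamma$, $0<\gamma<1$.

**(F1)** For $r>0$ there is an orthonormal basis $\{\xi_j\}$ of $L^2(D)$ which is orthogonal in $H^r(D)$, with $\|\xi_j\|_r$ nondecreasing and $\|\xi_j\|_r\asymp j^{r/d}$ [21, Section 4.10].

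**(F2)** For $0\le r_0<r_1$, $0<\vartheta<1$ and $r=(1-\vartheta)r_0+\vartheta r_1$, real interpolation gives $(H^{r_0},H^{r_1})_{\vartheta,2}=H^r$. In particular, $\|v\|_r\lesssim\|v\|_{r_0}^{1-\vartheta}\|v\|_{r_1}^\vartheta$ [21, Section 4.3].

**(F3)** For integers $0\le j\le k$, $k\ge1$, and a smooth function $F$, the Gagliardo-Nirenberg and Moser inequalities [20, Section 13.3] state that

$$\|\nabla^jv\|_{L^{2k/j}}\lesssim\|v\|_\infty^{1-j/k}\|v\|_k^{j/k},\qquad \|F(v)\|_k\le C(F,\|v\|_\infty)(1+\|v\|_k).$$

**(F4)** The quantity $\|v\|_\infty\|w\|_r+\|w\|_\infty\|v\|_r$ bounds, up to a constant, $\|vw\|_r$ if $r>0$, and $\|\nabla v\cdot\nabla w\|_{r-2}$ if $r>2$. Both bounds follow from the paraproduct and remainder estimates in [2, Theorems 2.82 and 2.85].

The optimality of the KL truncation and (F1) give $n\lambda_{2n}\le\sum_{m>n}\lambda_m\lesssim n^{-2s/d}\|\kappa\|_{\Omega,s}^2$. This recovers the estimate of [10] in the form

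$$\lambda_n\lesssim\|\kappa\|_{\Omega,s}^2\,n^{-1-2s/d}. \tag{2.2}$$

## 3 KL truncation error in weak norms

The omitted eigenfunctions need not oscillate, since a smooth function may well have a small eigenvalue. Orthogonality, however, prevents many of them from being smooth. The following lemma makes this quantitative.

**Lemma 3.1.** *Let $A$ be a compact operator from $L^2(D)$ to a Hilbert space, with singular values $s_1\ge s_2\ge\dots$. Then*

$$\mathbb E\|Ae_M\|^2\le\sum_{j\ge1}\lambda_{M+j}s_j^2\le\lambda_{M+1}\|A\|_{\rm HS}^2 .$$

*Proof.* By the orthonormality of $\{\psi_n\}$ and summation by parts,

$$\mathbb E\|Ae_M\|^2=\sum_{j\ge1}\lambda_{M+j}\|A\phi_{M+j}\|^2=\sum_{m\ge1}(\lambda_{M+m}-\lambda_{M+m+1})\sum_{j\le m}\|A\phi_{M+j}\|^2.$$

By Ky Fan's maximum principle, the inner sum is at most $\sum_{j\le m}s_j^2$. Summing by parts once more proves the claim. □

For $t>0$, define

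$$\varrho_M(t)=\begin{cases}M^{-(s+t)/d},&t<d/2,\\ M^{-s/d-1/2}\sqrt{\log(M+1)},&t=d/2,\\ M^{-s/d-1/2},&t>d/2,\end{cases}$$

so that $\varrho_M(t)^2\asymp M^{-1-2s/d}\sum_{j\le M}j^{-2t/d}$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $t>0$. Then $\|e_M\|_{\Omega,-t}\lesssim\|\kappa\|_{\Omega,s}\,\varrho_M(t)$. If $t>d/2$, then also $\|e_M\|_{\Omega,-t}\lesssim\sqrt{\lambda_{M+1}}$.*

*Proof.* With the basis from (F1) for $r=t$, we have $\|v\|_{-t}^2=\sum_j\|\xi_j\|_t^{-2}(v,\xi_j)^2$. Lemma 3.1 therefore gives

$$\|e_M\|_{\Omega,-t}^2\lesssim\sum_{j\ge1}\lambda_{M+j}\,j^{-2t/d}.$$

This proves the second assertion. By (2.2), the terms with $j\le M$ contribute $\lesssim\|\kappa\|^2_{\Omega,s}\varrho_M(t)^2$. The other terms contribute $\lesssim\|\kappa\|^2_{\Omega,s}M^{-2(s+t)/d}$, which is of no larger order. □

The gain thus saturates at $t=d/2$. Both the saturation and the logarithm are real.

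**Theorem 3.2.** *Let $s,t>0$. For every $M$ there is a random field with $\|\kappa\|_{\Omega,s}\lesssim1$ and $\|e_M\|_{\Omega,-t}\gtrsim\varrho_M(t)$.*

*Proof.* Take the basis from (F1) for $r=\max\{s,t\}$. By (F2), $\|\xi_j\|_s\lesssim j^{s/d}$ and $\|\xi_j\|_{-t}\ge\|\xi_j\|_t^{-1}\gtrsim j^{-t/d}$. With independent uniform signs $\varepsilon_j$ and $\sigma=M^{-1/2-s/d}$, let

$$\kappa=2\sigma\sum_{M<j\le2M}\varepsilon_j\xi_j+\sigma\sum_{j\le M}\varepsilon_j\xi_j .$$

Then $\|\kappa\|_{\Omega,s}\lesssim1$, and $e_M$ is the second sum. Hence $\|e_M\|_{\Omega,-t}^2\gtrsim\sigma^2\sum_{j\le M}j^{-2t/d}$. □

## 4 Application to elliptic PDEs with random coefficient

Fix $f\in C^\infty(\bar D)$, and let $V=H_0^1(D)$ with dual $V'$. We consider

$$-\nabla\cdot(\kappa(y,\cdot)\nabla u(y,\cdot))=f\ \text{ in }D,\qquad u(y,\cdot)=0\ \text{ on }\partial D .$$

**Assumption 4.1** (Uniform ellipticity)**.** *There are constants $0<\alpha<\beta$ with $\alpha\le\kappa\le\beta$ almost everywhere.*

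Let $q\in V'$. For a deterministic coefficient $a$ with positive lower and upper bounds, define $u_a,z_a\in V$ by

$$\int_Da\nabla u_a\cdot\nabla v=(f,v),\qquad\int_Da\nabla z_a\cdot\nabla v=\langle q,v\rangle\qquad\text{for all }v\in V.$$

Put

$$J(a)=\langle q,u_a\rangle,\qquad g_a=\nabla u_a\cdot\nabla z_a .$$

For two such coefficients $a$ and $c$, the weak formulations give

$$\|\nabla(u_c-u_a)\|_0\le\frac{\|(a-c)\nabla u_a\|_0}{\operatorname{ess\,inf}c},\qquad J(c)-J(a)=\int_D(a-c)\nabla u_c\cdot\nabla z_a. \tag{4.1}$$

In particular, on uniformly elliptic sets, $J$ is Lipschitz with respect to $\|\cdot\|_\infty$, and so is the map $a\mapsto g_a\in L^1(D)$.

The truncation $\kappa_M$ need not be elliptic. We therefore define

$$[b]=\min\{2\beta,\max\{\alpha/2,b\}\},\qquad u_M=u_{[\kappa_M]}.$$

The clipped coefficient still depends on $y$ only through $\psi_1,\dots,\psi_M$. If $\alpha\le\kappa_M\le\beta$, as is assumed in [10], then $[\kappa_M]=\kappa_M$.

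We need one more standard fact [9, Theorems 8.13, 8.14, 8.16, 8.33 and 8.34].

**(F5)** If $\alpha/2\le a\le2\beta$, then $\|u_a\|_\infty\lesssim1$. If moreover $\|a\|_{C^\gamma}\le L$, the solution $w\in V$ of $-\nabla\cdot(a\nabla w)=h+\nabla\cdot F$ satisfies $\|\nabla w\|_\infty\le C(L)(\|h\|_\infty+\|F\|_{C^\gamma})$. If $a$ is smooth on $\bar D$, so is $u_a$. Finally, $\|w\|_{m+2}\lesssim\|\Delta w\|_m$ for $w\in V$ and integers $m\ge0$.

For $d=1$, direct integration gives $\|u_a'\|_\infty\lesssim1$ without any continuity of $a$.

### 4.1 Smooth functionals

In this subsection, $q\in C^\infty(\bar D)$. We first show that clipping affects the output only to second order.

**Lemma 4.1.** *Let $\alpha\le a\le\beta$, $b\in L^2(D)$ and $e=a-b$. If $e\nabla u_a$ and $e\nabla z_a$ are square integrable, then*

$$\Big|J([b])-J(a)-\int_De\,g_a\Big|\le\frac4\alpha\|e\nabla u_a\|_0\|e\nabla z_a\|_0 .$$

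*Proof.* Let $c=[b]$ and $\hat e=a-c$. Then $|\hat e|\le|e|$. Moreover, $\hat e=e$ unless $|e|>\alpha/2$, so $|\hat e-e|\le2e^2/\alpha$. By (4.1),

$$J(c)-J(a)-\int_De\,g_a=\int_D(\hat e-e)g_a+\int_D\hat e\,\nabla(u_c-u_a)\cdot\nabla z_a .$$

Each integral on the right is at most $\frac2\alpha\|e\nabla u_a\|_0\|e\nabla z_a\|_0$ in modulus. For the second one we use (4.1) again. □

Now let $a\in H^s(D)$ with $\alpha\le a\le\beta$. We distinguish two cases.

**(a)** $s>2$. Put $\ell=0$ and $t=s-2$.

**(b)** $s>0$, and either $d=1$ or $\|a\|_{C^\gamma}\le L$ for fixed $\gamma\in(0,1)$ and $L$. Put $\ell=1$ and $t=s$.

In both cases, $u_a$ and $z_a$ are bounded in $W^{\ell,\infty}(D)$ by (F5). The point of the next lemma is that its bounds grow only *linearly* in $\|a\|_s$, for any contrast $\beta/\alpha$. This allows us to integrate them under Assumption 2.1 alone.

**Lemma 4.2.** *In cases (a) and (b), with constants independent of $a$, we have*

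$$\|v\nabla u_a\|_0\lesssim\|v\|_{1-\ell}\quad\text{for all }v\in H^{1-\ell}(D),\qquad\|u_a\|_{s+\ell}\lesssim1+\|a\|_s. \tag{4.2}$$

*The same holds for $z_a$, and $\|g_a\|_t\lesssim1+\|a\|_s$.*

*Proof.* The first estimate is immediate for $\ell=1$. For $\ell=0$ and smooth $v$, we test the equation with $v^2u_a$ and use $\|u_a\|_\infty\lesssim1$. This gives

$$\alpha\|v\nabla u_a\|_0^2\lesssim\|v\|_0^2+\|\nabla v\|_0\|v\nabla u_a\|_0 ,$$

and the estimate follows by density.

For the second estimate, fix an integer $k>s$ with $k\ge2$. First let $c$ be smooth on $\bar D$ with $\alpha/2\le c\le2\beta$ and $\|u_c\|_{W^{\ell,\infty}}\lesssim1$. We claim that

$$\|u_c\|_{k+\ell}\lesssim1+\|c\|_k. \tag{4.3}$$

Write $A=1+\|c\|_k$ and $U=1+\|u_c\|_{k+\ell}<\infty$. We have

$$-\Delta u_c=f/c+\nabla\log c\cdot\nabla u_c ,$$

and $\|f/c\|_k+\|\log c\|_k\lesssim A$ by (F3). The derivatives of order at most $k+\ell-2$ of the last term are sums of products $\nabla^i\log c\;\nabla^{j+\ell}u_c$ with $i\ge1$, $j\ge0$ and $i+j\le k$. We apply Hölder's inequality, and then (F3) to $\log c$ and to $\nabla^\ell u_c$. The $L^2$ norm of such a product is then $\lesssim A^{i/k}U^{j/k}\le A^{1-j/k}U^{j/k}$. Hence (F5) yields

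$$U\lesssim\sum_{j=0}^{k-1}A^{1-j/k}U^{j/k}.$$

All powers of $U$ on the right are less than one, so Young's inequality proves (4.3).

Next, extend $a$ to $\mathbb R^d$, apply a smooth frequency cutoff at $2^j$, and call the restriction to $D$ $a_j$, $j\ge0$. These functions are uniformly bounded in $L^\infty$, and also in $C^\gamma$ if $\|a\|_{C^\gamma}\le L$. Since $1-\ell<s<k$, Plancherel's theorem gives

$$\sum_{j\ge0}\Big(4^{j(s+\ell-1)}\|a-a_j\|_{1-\ell}^2+4^{j(s-k)}\|a_j\|_k^2\Big)\lesssim\|a\|_s^2. \tag{4.4}$$

Choose a smooth function $\chi:\mathbb R\to[\alpha/2,2\beta]$ with $|\chi'|\le1$ which is the identity on $[\alpha,\beta]$, and put $c_j=\chi(a_j)$. Then $|a-c_j|\le|a-a_j|$, and (4.3) applies to $c_j$ by (F5). From (4.1), the first estimate in (4.2), (4.3) and (F3), we get

$$\|u_a-u_{c_j}\|_1\lesssim\|a-a_j\|_{1-\ell},\qquad\|u_{c_j}\|_{k+\ell}\lesssim1+\|a_j\|_k .$$

With $\nu=k+\ell-1$, the $K$-functional of the pair $(H^1,H^{k+\ell})$ thus satisfies

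$$K(2^{-j\nu},u_a)\lesssim\|a-a_j\|_{1-\ell}+2^{-j\nu}(1+\|a_j\|_k).$$

By (F2) with $\vartheta=(s+\ell-1)/\nu$ and by (4.4),

$$\|u_a\|_{s+\ell}^2\lesssim\|u_a\|_1^2+\sum_{j\ge0}4^{j(s+\ell-1)}K(2^{-j\nu},u_a)^2\lesssim1+\|a\|_s^2 .$$

The same proof applies to $z_a$. The bound for $g_a$ follows from (F4) with $r=s$, applied to $u_a,z_a$ in case (a) and to their derivatives in case (b). □

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold and let $q\in C^\infty(\bar D)$. Suppose that one of the following holds:*

*(a) $s>2$ and $t=s-2$;*

*(b) $t=s$, and either $d=1$ or $\kappa\in L^\infty(\Omega,C^\gamma(\bar D))$ for some $\gamma\in(0,1)$.*

*Then*

$$\mathbb E|\langle q,u-u_M\rangle|\lesssim(1+\|\kappa\|_{\Omega,s})\|e_M\|_{\Omega,-t}\lesssim\varrho_M(t).$$

*In particular, if $s>d/2+2$ in case (a), or $s>d/2$ in case (b), then*

$$\mathbb E|\langle q,u-u_M\rangle|\lesssim\sqrt{\lambda_{M+1}}\lesssim M^{-s/d-1/2}. \tag{4.5}$$

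*If $\kappa\in L^\infty(\Omega,H^s(D))$ with $s>d/2$, then (4.5) holds with the $L^2(\Omega)$ norm on the left.*

*Proof.* Lemmas 4.1 and 4.2 give, almost surely,

$$|\langle q,u-u_M\rangle|\lesssim(1+\|\kappa\|_s)\|e_M\|_{-t}+\|e_M\|_{1-\ell}^2. \tag{4.6}$$

In both cases we have $\|v\|_{1-\ell}^2\lesssim\|v\|_{-t}\|v\|_s$. In case (b) this is the definition of the negative norm. In case (a), (F2) gives

$$\|v\|_0^2\le\|v\|_{-t}\|v\|_t\lesssim\|v\|_{-t}\|v\|_0^{2/s}\|v\|_s^{1-2/s},$$

and therefore $\|v\|_1^2\lesssim\|v\|_0^{2-2/s}\|v\|_s^{2/s}\lesssim\|v\|_{-t}\|v\|_s$. We now take expectations in (4.6) and apply the Cauchy-Schwarz inequality, (2.1) and Theorem 3.1.

Under the last hypothesis, case (b) applies by Sobolev embedding. For almost every $y$, the function $e_M$ is orthogonal to $\kappa_M-\bar\kappa$ in $L^2(D)$. Hence

$$\|e_M\|_0^2=(e_M,\kappa-\bar\kappa)\lesssim\|e_M\|_{-s}.$$

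The right-hand side of (4.6) is thus $\lesssim\|e_M\|_{-s}$ almost surely, and Theorem 3.1 completes the proof. □

For comparison, we record what a fixed spatial basis achieves.

**Corollary 4.1.** *In case (b) of Theorem 4.1, let $\Pi$ be an orthogonal projection in $L^2(D)$ with $\|v-\Pi v\|_0\lesssim M^{-s/d}\|v\|_s$. Put $\tilde\kappa=\bar\kappa+\Pi(\kappa-\bar\kappa)$. Then*

$$\mathbb E|J(\kappa)-J([\tilde\kappa])|\lesssim M^{-2s/d}.$$

*Proof.* For $e=\kappa-\tilde\kappa$, we have $(e,g_\kappa)=(e,g_\kappa-\Pi g_\kappa)$. By Lemma 4.2, both $|(e,g_\kappa)|$ and $\|e\|_0^2$ are $\lesssim M^{-2s/d}(1+\|\kappa\|_s+\|\bar\kappa\|_s)^2$. Now apply Lemma 4.1. □

One may project onto the span of $\xi_1,\dots,\xi_M$ from (F1), with $r=s$. Adding $\phi_1,\dots,\phi_M$ to this space gives an approximation with at most $2M$ terms which also retains the mean square accuracy of $\kappa_M$.

### 4.2 Arbitrary bounded functionals

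One might suspect that the gain in (4.5) comes from the smoothness of $q$. We now show that it persists for every $q\in V'$ under the following assumption, which is also made in [10].

**Assumption 4.2.** *There is some $\theta$ with $|\psi_n|\le\theta$ almost surely for all $n$.*

**Lemma 4.3.** *Let Assumptions 2.1 and 4.2 hold with $s>(1+\sqrt5)d/4$. Then there is some $r\in(d/2,s)$ such that $\kappa_M\to\kappa$ in $L^\infty(\Omega,H^r(D))$.*

*Proof.* Let $m\le m'\le2m$ and $b=\kappa_{m'}-\kappa_m$. By (2.2) and (2.1), almost surely,

$$\|b\|_0^2\le\theta^2\sum_{n>m}\lambda_n\lesssim m^{-2s/d},\qquad\|b\|_s\le\theta\sum_{m<n\le2m}\sqrt{\lambda_n}\|\phi_n\|_s\lesssim m^{1/2}.$$

So (F2) gives $\|b\|_r\lesssim m^{-\eta}$ with $\eta=(s-r)/d-r/(2s)$. At $r=d/2$ this exponent equals $(4s^2-2sd-d^2)/(4sd)$, which is positive by assumption. Choose $r>d/2$ with $\eta>0$ and sum over dyadic $m$. □

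The main step is that, on bounded sets of $H^r(D)$, the output $J$ is Lipschitz with respect to a Hilbert-Schmidt seminorm.

**Lemma 4.4.** *Let $r>d/2$, $L>0$ and $\mathcal K=\{a\in H^r(D):\|a\|_r\le L,\ \alpha/2\le a\le2\beta\}$. For every $q\in V'$ there is an operator $A:L^2(D)\to\ell^2$ such that*

$$\|A\|_{\rm HS}\le C\|q\|_{V'},\qquad|J(a)-J(b)|\le\|A(a-b)\|_{\ell^2}\quad\text{for all }a,b\in\mathcal K.$$

*The constant $C$ does not depend on $q$.*

*Proof.* Fix $r'\in(d/2,r)$ and an orthonormal basis $\{h_i\}$ of $H^{r'}(D)$. Let $C_0$ be the norm of the embedding $H^{r'}(D)\subset C(\bar D)$. Parseval's identity for point evaluations gives $\sum_ih_i(x)^2\le C_0^2$. Hence

$$\sum_i\|h_iF\|_0^2\le C_0^2\|F\|_0^2\qquad\text{for all }F\in L^2(D)^d. \tag{4.7}$$

By compactness, finitely many balls in $H^{r'}(D)$ of radius $\delta=\alpha/(8C_0)$, with centres in $\mathcal K$, cover $\mathcal K$.

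Let $a_0$ be one of the centres. Define $\Gamma F=\nabla w$, where $w\in V$ solves $\int_Da_0\nabla w\cdot\nabla v=\int_DF\cdot\nabla v$ for all $v\in V$. The norm of $\Gamma$ on $L^2(D)^d$ is at most $2/\alpha$. If $a=a_0+c$ with $c=\sum_ic_ih_i$ and $\|c\|_{r'}\le\delta$, then

$$\nabla z_a=\nabla z_{a_0}-\Gamma(c\nabla z_a),\qquad\|c\|_\infty\le\alpha/8 .$$

The Neumann series converges. Expanding each factor $c$, we obtain $\nabla z_a=\sum_{\mathbf i}c_{\mathbf i}Z_{\mathbf i}$. Here $\mathbf i=(i_1,\dots,i_k)$ runs through all words of length $k\ge0$, and

$$c_{\mathbf i}=(-2\delta)^{-k}c_{i_1}\cdots c_{i_k},\qquad Z_{\mathbf i}=(2\delta)^k\,\Gamma h_{i_1}\cdots\Gamma h_{i_k}\nabla z_{a_0}.$$

The functions $Z_{\mathbf i}$ depend on $a_0$ and $q$ only. The sum of $c_{\mathbf i}^2$ over words of length $k$ is at most $4^{-k}$. Applying (4.7) $k$ times, we see that the corresponding sum of $\|Z_{\mathbf i}\|_0^2$ is at most

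$$(4\delta C_0/\alpha)^{2k}\|\nabla z_{a_0}\|_0^2=4^{-k}\|\nabla z_{a_0}\|_0^2 .$$

Next, let $b\in\mathcal K$. Case (b) of Lemma 4.2, with $r,\alpha/2,2\beta$ in place of $s,\alpha,\beta$, gives $\|\nabla u_b\|_r\lesssim1$. Thus $\nabla u_b=\sum_jh_j\mathbf d_j$ with vectors $\mathbf d_j\in\mathbb R^d$ satisfying $\sum_j|\mathbf d_j|^2\lesssim1$. By (4.1) and the Cauchy-Schwarz inequality,

$$|J(b)-J(a)|^2=\Big|\sum_{j,\mathbf i}c_{\mathbf i}\,\mathbf d_j\cdot\int_D(a-b)h_jZ_{\mathbf i}\Big|^2\le C_1\sum_{j,\mathbf i}\Big|\int_D(a-b)h_jZ_{\mathbf i}\Big|^2 .$$

The series converge absolutely, since (4.7) gives $\sum_{j,\mathbf i}\|h_jZ_{\mathbf i}\|_0^2\lesssim\|q\|_{V'}^2$. Let $Av$ be the family of all components of $\sqrt{C_1}\int_Dv\,h_jZ_{\mathbf i}$, taken over all $j$, all $\mathbf i$ and all centres. The last bound is the required estimate of $\|A\|_{\rm HS}^2$. □

**Theorem 4.2.** *Let Assumptions 2.1, 4.1 and 4.2 hold with $s>(1+\sqrt5)d/4$. For all sufficiently large $M$, we have $[\kappa_M]=\kappa_M$ and*

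$$\sup_{\|q\|_{V'}\le1}\|\langle q,u-u_M\rangle\|_{L^2(\Omega)}\lesssim\sqrt{\lambda_{M+1}}\lesssim M^{-s/d-1/2}.$$

*In particular, $\|\mathbb E(u-u_M)\|_V\lesssim\sqrt{\lambda_{M+1}}$.*

*Proof.* By Lemma 4.3 and Sobolev embedding, $\kappa_M\to\kappa$ uniformly. For large $M$, both $\kappa$ and $\kappa_M$ therefore take their values in a fixed set $\mathcal K$ as in Lemma 4.4. Lemmas 4.4 and 3.1 give

$$\mathbb E|J(\kappa)-J(\kappa_M)|^2\le\mathbb E\|Ae_M\|_{\ell^2}^2\lesssim\lambda_{M+1}\|q\|_{V'}^2 .$$

The last assertion follows by duality. □

**Remark 4.1.** The left-hand side in Theorem 4.2 is the largest singular value of $u-u_M\in L^2(\Omega,V)$. By Weyl's inequality, the truncation changes *every* singular value of the solution by at most $C\sqrt{\lambda_{M+1}}$.

### 4.3 Sharpness

Let

$$p=\min\{2s/d,\ s/d+1/2\}.$$

Fix $0<\gamma<\min\{s,1\}$ and put $X=H^s(D)\cap C^\gamma(\bar D)$. Suppose that $\alpha<1<\beta$. We call a random field *admissible* if it has a KL expansion with the following properties:

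- $|\psi_n|\le5$ for all $n$;
- almost surely, $\kappa$ and all $\kappa_M$ lie between $\alpha$ and $\beta$, and within distance one of the constant $1$ in $X$.

Such a field satisfies Assumptions 2.1, 4.1 and 4.2 and falls under case (b) of Theorem 4.1. Clipping has no effect on it.

**Theorem 4.3.** *Let $s>0$ and $q=f\ne0$. On a suitable probability space, the following statements hold.*

*(i) There is some $c>0$ such that, for every large $M$, some admissible field satisfies $|\mathbb E\langle q,u-u_M\rangle|\ge cM^{-p}$.*

*(ii) For every positive sequence $\eta_M\to0$, there is a single admissible field with $|\mathbb E\langle q,u-u_M\rangle|\ge\eta_MM^{-p}$ for infinitely many $M$.*

*Proof.* **Step 1: spatial functions.** Here $g_a=|\nabla u_a|^2$. The solution $u_{\mathbf 1}$ for the constant coefficient $1$ is nonzero and vanishes on $\partial D$. So there are points $x_0,x_1\in D$ with $\nabla u_{\mathbf 1}(x_0)=0$ and $\nabla u_{\mathbf 1}(x_1)\ne0$. After rotating the coordinates and scaling $f$, we may assume that $\nabla u_{\mathbf 1}(x_1)$ is the first unit vector $\mathbf e_1$. Fix $\omega\in C_c^\infty((0,1)^d)$ with $\|\partial_1\omega\|_{L^2}=1$, and let $\Lambda=\|\nabla\omega\|_{L^2}\ge1$.

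Applying (F5) to $u_a-u_{\mathbf 1}$ gives $\|\nabla(u_a-u_{\mathbf 1})\|_\infty\lesssim\|a-1\|_{C^\gamma}$ for $a$ near $1$. Hence there are disjoint balls $B_0,B_1\subset D$ of equal radius around $x_0,x_1$, and a ball $\mathcal U\subset X$ of radius at most one around $1$, such that every $a\in\mathcal U$ satisfies $\alpha\le a\le\beta$ and

$$|\nabla u_a|\le\tfrac14\ \text{ on }B_0,\qquad|\nabla u_a-\mathbf e_1|\le\tfrac1{4\Lambda}\ \text{ on }B_1. \tag{4.8}$$

Choose pairwise disjoint cubes $Q_k,Q_k'\subset B_1$, $k\ge1$. Let $\phi_k^*$ be a nonnegative smooth bump in $Q_k'$ minus its translate by $x_0-x_1$, normalized in $L^2(D)$. It has integral zero, and (4.8) gives

$$\inf_{a\in\mathcal U}(\phi_k^*,g_a)>0. \tag{4.9}$$

Given $N_k$, place $2N_k$ disjoint cubes of side $h\asymp N_k^{-1/d}$ in $Q_k$, with constants depending on $k$. Let $\omega_{k,i}$ be the rescaled copy of $\omega$ on the $i$-th cube, normalized by $\|\partial_1\omega_{k,i}\|_0=1$. Then $\|\nabla\omega_{k,i}\|_0=\Lambda$. By scaling and (F2), every signed sum of distinct functions $\partial_1\omega_{k,i}$ has $X$-norm at most $C_kN_k^{1/2+s/d}$ and maximum norm at most $C_kN_k^{1/2}$.

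**Step 2: the random field.** Let $\tau_k$ be uniform on $\{-1,0,1\}$ and let $\varepsilon_{k,i}$ be uniform signs, all independent. For numbers $0<\delta_1\le1/4$ and $0<\delta_{k+1}\le\delta_k/2$, put

$$\pi_k=1+\delta_k\tau_k,\qquad\zeta_k=(3\tau_k^2-2)/\sqrt2,\qquad P_k=\prod_{i>k}\pi_i .$$

Then $1/2\le P_k\le2$ and $|P_k-1|\le4\delta_{k+1}$. A direct calculation gives

$$\mathbb E\zeta_k=\mathbb E[\zeta_k\pi_k]=0,\qquad\mathbb E\zeta_k^2=1,\qquad\mathbb E[\zeta_k\pi_k^{-2}]=\frac{(1+\delta_k)^{-2}+(1-\delta_k)^{-2}-2}{3\sqrt2}>0. \tag{4.10}$$

Define

$$F_k=\sum_{i\le N_k}\varepsilon_{k,i}\partial_1\omega_{k,i},\qquad G_k=\begin{cases}\zeta_k\phi_k^*,&s\ge d/2,\\[2pt] \sum_{N_k<i\le2N_k}\varepsilon_{k,i}\partial_1\omega_{k,i},&s<d/2.\end{cases}$$

With $\sigma_k=c_kN_k^{-1/2-s/d}$ and $\kappa^{(0)}=1$, set

$$a^{(k)}=\pi_k\kappa^{(k-1)}+2\sigma_kF_k,\qquad\kappa^{(k)}=a^{(k)}+\sigma_kG_k .$$

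At stage $k$ we make the following choices, in this order:

1. We choose $\delta_k$.
2. We choose $c_k>0$ so that every partial sum of $\sigma_k(2F_k+G_k)$ has $X$-norm at most $\delta_k$, for all $N_k$.
3. We take $N_k$ large. In particular, we require $2\sigma_k<\sigma_{k-1}$, where $\sigma_0=\delta_1(2|D|/3)^{1/2}$.

The fields $\kappa^{(k)}$ converge in $L^\infty(\Omega,X)$ to

$$\kappa=P_0+\sum_{k\ge1}P_k\sigma_k(2F_k+G_k). \tag{4.11}$$

If $\delta_1$ is small, then $\kappa^{(k)}$, $a^{(k)}$, $\pi_k\kappa^{(k-1)}$, $\kappa$ and all partial sums of (4.11) take values in $\mathcal U$.

**Step 3: the KL expansion.** The nonconstant spatial functions in (4.11) have disjoint supports, integral zero and norm one. By independence and (4.10), the random factors $P_0$, $P_k\varepsilon_{k,i}$ and $P_k\zeta_k$ are pairwise orthogonal, and all but $P_0$ have mean zero. So (4.11) is a KL expansion up to normalization, for either choice of $\bar\kappa$. If $\bar\kappa=\mathbb E\kappa=1$, the first random factor is $P_0-1$.

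The singular values of stage $k$ are $2\sigma_k\|P_k\|_{L^2(\Omega)}$ and $\sigma_k\|P_k\|_{L^2(\Omega)}$. The norms $\|P_k\|_{L^2(\Omega)}$ are at least one and nonincreasing in $k$. Since $\operatorname{Var}P_0\ge\frac23\delta_1^2\,\mathbb EP_1^2$, the singular value of the first term is at least $\sigma_0\|P_1\|_{L^2(\Omega)}$. Hence the terms of (4.11) appear in nonincreasing order.

The normalized random factors are bounded by $\max\{2\sqrt2,4\sqrt{3/2}\}<5$, so $\kappa$ is admissible. Let $M_k>N_k$ be the number of terms up to the end of $F_k$. There is a spectral gap at $M_k$, and

$$\kappa_{M_k}=P_ka^{(k)}.$$

**Step 4: the error at one stage.** We claim that, for all large $N_k$,

$$\big|\mathbb E[J(\kappa^{(k)})-J(a^{(k)})]\big|\ge c_k'N_k^{-p}, \tag{4.12}$$

where $c_k'>0$ does not depend on $N_k$.

Let $s\ge d/2$. Lemma 4.1 gives

$$J(\kappa^{(k)})-J(a^{(k)})=-\sigma_k\zeta_k(\phi_k^*,g_{a^{(k)}})+\mathcal O(\sigma_k^2).$$

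As $N_k\to\infty$, we have $\|\sigma_kF_k\|_\infty\to0$ uniformly in $y$. Moreover, $g_{\pi a}=\pi^{-2}g_a$ for constants $\pi>0$. Since $\tau_k$ is independent of $\kappa^{(k-1)}$, it follows that

$$\mathbb E[\zeta_k(\phi_k^*,g_{a^{(k)}})]\longrightarrow\mathbb E[\zeta_k\pi_k^{-2}]\;\mathbb E(\phi_k^*,g_{\kappa^{(k-1)}}).$$

The limit is positive by (4.9) and (4.10). As $\sigma_k=c_kN_k^{-p}$, this proves (4.12).

Let $s<d/2$. Write $a=a^{(k)}$ and $W=\sigma_k\sum_{N_k<i\le2N_k}\varepsilon_{k,i}\omega_{k,i}$, so that $\kappa^{(k)}=a+\partial_1W$. In the Dirichlet principle

$$J(\kappa^{(k)})=\max_{v\in V}\Big\{2(f,v)-\int_D\kappa^{(k)}|\nabla v|^2\Big\},$$

take $v=u_a-\mu W$ with $\mu=1/(2\beta\Lambda^2)$. This yields

$$J(\kappa^{(k)})-J(a)\ge-(\partial_1W,g_a)+2\mu\int_D\partial_1W\,\nabla u_a\cdot\nabla W-\beta\mu^2\|\nabla W\|_0^2 .$$

The first term has mean zero, because the signs in $W$ are independent of $a$. We have $\|\partial_1W\|_0^2=\sigma_k^2N_k$ and $\|\nabla W\|_0^2=\Lambda^2\sigma_k^2N_k$. By (4.8), the other two terms add up to at least

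$$\big(\tfrac32-\tfrac12\big)\mu\sigma_k^2N_k=\mu c_k^2N_k^{-p}.$$

This proves (4.12) in the second case.

**Step 5: conclusion.** For (i), stop after the first stage, that is, take $\kappa=\kappa^{(1)}$ with $N_1=M-1$. Step 3 applies with $P_1=1$, and (4.12) is the assertion.

For (ii), choose $N_k$ so large that also $c_k'\ge2\eta_{M_k}$. By construction,

$$\|\kappa-\kappa^{(k)}\|_\infty+\|\kappa_{M_k}-a^{(k)}\|_\infty\lesssim\delta_{k+1},$$

uniformly in all later choices. Since $J$ is Lipschitz, we can choose $\delta_{k+1}$ so small that replacing $\kappa^{(k)},a^{(k)}$ by $\kappa,\kappa_{M_k}$ changes the left-hand side of (4.12) by at most $\eta_{M_k}M_k^{-p}$. This proves (ii) for $M=M_k$, $k\ge1$. □

Thus the exponent is sharp in Theorem 4.1(b) for every $s>0$, in Theorem 4.1(a) for $s>d/2+2$, and in Theorem 4.2. For $s>d/2$, take $\eta_M=1/\log(M+1)$. On the resulting field, the fixed basis of Corollary 4.1 beats the KL basis by a power of $M$ along a subsequence.

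The mechanism is already visible in (i). For $s\ge d/2$, the only omitted variable $\zeta_1$ is a quadratic polynomial in the first KL variable. It is uncorrelated with all retained variables, but it is correlated with the sensitivity $g$ of the output.

## 5 Concluding remarks

For smooth domains and source terms, we have given three sets of conditions under which the KL truncation error of a quantity of interest is bounded by a multiple of the first omitted singular value. The resulting order $M^{-s/d-1/2}$ needs no independence, and without independence it cannot be improved. For uniformly Hölder coefficients and smooth functionals, the exact worst-case exponent is $\min\{2s/d,\ s/d+1/2\}$ for every $s>0$.

Some questions remain. At $s=d/2$, the upper and lower bounds for the PDE differ by a factor $\sqrt{\log M}$. For $d\ge2$ and $s<d/2+2$, we have not determined the exponent under Assumptions 2.1 and 4.1 alone. There, Theorem 4.1(a) gives the order $M^{-(2s-2)/d}$ when $s>2$. We also do not claim that the threshold $(1+\sqrt5)d/4$ in Theorem 4.2 is necessary. Finally, the analysis is carried out at the continuous level, and it does not cover Lipschitz domains or the errors due to sampling and spatial discretization.
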